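# Dimension-Free Widths for Training Interpolation RBF Networks with Equally Spaced Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Huan, Hien, and Huynh proved that an interpolation Gaussian radial basis function (RBF) network with equally spaced nodes in $R^n$ can be trained by simple iteration, with a prescribed contraction constant $q<1$, when all widths lie below a bound of order $1/\sqrt{\ln n}$. This paper replaces their diagonal Mahalanobis norm by a randomly rotated one with the same determinant. For fixed $q$ and $n\to\infty$, the bound becomes $(1-O(1/n))/\sqrt\pi$, and the condition number of the norm matrix, in grid coordinates, is only $(4/\pi^2+o(1))\ln^2 n$. If diagonal dominance is required on grids of every size, no Mahalanobis norm with this determinant improves the width by more than a factor $1+O(1/n)$, and none reaches such widths with a constant smaller than $4/\pi^2$. Under the same requirement, the best width is determined asymptotically for every prescribed condition number. Finally, on full grids with the original norm, node-dependent widths at most $(1+o(1))/\sqrt{\ln n}$ can make the interpolation matrix singular, so the change of norm is necessary.**

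***Index Terms*— Condition number, contraction transformation, equally spaced nodes, Mahalanobis norm, radial basis functions, theta function, width parameters.**

## I. Introduction

Gaussian RBF networks are a standard tool for interpolating functions of several variables. When every node is a center, training consists of choosing the widths and solving a linear system for the output weights. Narrow Gaussians make this system diagonally dominant and easy to solve, but they leave the network almost constant away from the nodes. One therefore looks for the largest widths that keep diagonal dominance.

For equally spaced nodes in $R^n$, Huan, Hien, and Huynh [1] measure distances in the diagonal Mahalanobis norm that makes all grid steps equal to one. Their main theorem states that, for $q\in(0,1)$, all off-diagonal sums of the interpolation matrix are less than $q$ whenever every width is at most

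$$\sigma_0=\left[\ln\frac{6}{\sqrt[n]{1+q}-1}\right]^{-1/2}.\tag{1}$$

The widths may differ from node to node. This theorem is the basis of their one-phase algorithm, called QHDH. For fixed $q$, however, $\sigma_0\sim1/\sqrt{\ln n}$ tends to zero.

When all widths are equal, the matrix is positive definite, and Baxter [2] gave an efficient preconditioned method for gridded data. With unequal widths the matrix may be singular [3]. Sufficient conditions for nonsingularity were obtained by perturbation in [4].

The closest results on the choice of norm belong to lattice theory. The off-diagonal sums are controlled by a theta function, the same quantity that defines the smoothing parameter [5] and the flatness factor [6]. Siegel's mean value theorem [7] and its variants produce lattices with nearly minimal theta function [6], [8], [9]. Translated to our problem, Siegel's theorem shows that some norm with the same determinant admits the width $q^{1/n}/\sqrt\pi$. It says nothing about the shape of that norm, because it does not distinguish between the bases of a lattice. In interpolation the basis is fixed by the grid, and the shape matters: very elongated Gaussians are large only along thin sets. We know of no earlier determination of how much elongation is needed.

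This paper determines it. Let $\kappa$ be the condition number of the norm matrix in grid coordinates, with the determinant kept as in [1]. Call a width admissible if it gives the conclusion of [1] on grids of every size. For fixed $q$ and $n\to\infty$, we prove the following.

1. The width $(q/2)^{1/n}/\sqrt\pi$ is admissible with probability at least $1/4$ for a simple random norm with $\sqrt\kappa=(2/\pi)\ln n+O(1)$. Theorem 1 gives explicit parameters for every $n\ge2$.
2. This width is optimal up to a factor $1+O(1/n)$, and the value of $\sqrt\kappa$ needed for it is optimal up to the additive term $O(1)$ (Theorem 2).
3. The largest admissible width is given by an explicit formula, up to a factor $1+o(1)$ uniform in $\kappa$ (Theorem 3). It stays away from zero exactly when $\kappa$ is at least of order $\ln n\,\ln\ln n$.
4. With the norm of [1] and node-dependent widths, no solver can improve (1) by more than a factor $1+o(1)$, because the matrix can be singular (Theorem 4).

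The gain is a high-dimensional one. In low dimensions, the diagonal norm can allow larger widths than our construction.

Section II introduces the networks and recalls the QHDH algorithm. Section III constructs the new norm and the resulting algorithm. Section IV proves the optimality results, and Section V concludes.

## II. Interpolation RBF Networks and the QHDH Algorithm

### A. Interpolation RBF Network

Let $H=\mathrm{diag}(h_1,\dots,h_n)$ contain the grid steps, and let $J\subset\mathbb Z^n$ be a finite set with $N$ elements. The nodes are $x^i=x^0+Hi$, $i\in J$, with data $y^i$. Full rectangular grids are a special case.

We use the norm $\|x\|_A=\sqrt{x^TAx}$, where

$$A=H^{-1}GH^{-1},\qquad G\text{ symmetric positive definite},\qquad\det G=1.\tag{2}$$

The norm of [1] corresponds to $G=I$. Since $\det G=1$, the ellipsoid $\|x\|_A\le\sigma$ has the same volume for every $G$, so widths can be compared across norms. The ratio of the largest to the smallest eigenvalue of $G$ is denoted by $\mathrm{cond}\,G$.

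The network function is

$$\varphi(x)=w_0+\sum_{j\in J}w_j\varphi_j(x),\qquad\varphi_j(x)=e^{-\|x-x^j\|_A^2/\sigma_j^2},$$

where $w_0$ is the mean of the data. Put

$$\Phi_{ij}=\varphi_j(x^i)=e^{-(i-j)^TG(i-j)/\sigma_j^2},\qquad\Psi=I-\Phi,\qquad q_j=\sum_{i\ne j}\Phi_{ij}.$$

With $W=(w_j)_{j\in J}$ and $Z=(y^i-w_0)_{i\in J}$, the interpolation conditions are

$$W=\Psi W+Z.\tag{3}$$

### B. Review of the QHDH Algorithm

The QHDH algorithm takes $G=I$, presets the widths so that all $q_j<q$, and solves (3) by fixed-point iteration.

*Definition:* Let $q\in(0,1)$. A pair $(G,\sigma)$, with $G$ as in (2), is *$q$-admissible* if $q_j<q$ for all $j\in J$, for every finite $J$ and every choice of widths $\sigma_j\in(0,\sigma]$. We write $\sigma_*(n,q,\kappa)$ for the supremum of $\sigma$ over the $q$-admissible pairs with $\mathrm{cond}\,G\le\kappa$.

In these terms, the theorem of [1] says that $(I,\sigma_0)$ is $q$-admissible.

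For a positive definite matrix $M$ and for $x>0$, let

$$\Theta(M)=\sum_{k\in\mathbb Z^n}e^{-\pi k^TMk},\qquad\vartheta(x)=\sum_{k\in\mathbb Z}e^{-\pi k^2x}.$$

Poisson summation gives

$$\Theta(M)=(\det M)^{-1/2}\,\Theta(M^{-1}),\qquad\vartheta(x)=x^{-1/2}\vartheta(1/x).\tag{4}$$

For $x\ge1$ and $t=e^{-\pi x}$, we have $\vartheta(x)\le1+2t+2t^2\le e^{2t}$. Thus

$$\vartheta(x)\le\exp(2e^{-\pi x})\qquad(x\ge1).\tag{5}$$

*Lemma 1:* The pair $(G,\sigma)$ is $q$-admissible if and only if

$$\Theta\big(G/(\pi\sigma^2)\big)\le1+q.\tag{6}$$

In that case, $\|\Psi\|_1<q$ and $\|\Psi\|_\infty<q$ whenever all $\sigma_j\le\sigma$.

*Proof:* We have $\Phi_{ij}\le e^{-(i-j)^TG(i-j)/\sigma^2}$. Each absolute row or column sum of $\Psi$ is therefore bounded by a finite part of the positive series $\Theta(G/(\pi\sigma^2))-1$. This proves sufficiency and the norm bounds. Conversely, take $J=\{-R,\dots,R\}^n$ and all widths equal to $\sigma$. As $R\to\infty$, the sum $q_j$ at the central node tends to the whole series. ■

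For $G=I$, condition (6) reads $\vartheta(1/(\pi\sigma^2))^n\le1+q$. This is inequality (24) of [1], from which (1) is derived there. For fixed $q$ it gives

$$\sigma_*(n,q,1)^{-2}=\ln\frac{2n}{\ln(1+q)}+o(1).\tag{7}$$

Sharper estimates for the same norm thus change $\sigma_0^{-2}$ only by a bounded amount.

## III. Rotated Mahalanobis Norm and New Training Algorithm

### A. Choice of the Norm

We call

$$v=(\pi\sigma^2)^{n/2}$$

the *mass* of the width $\sigma$. It is the integral of one basis function divided by the volume of a grid cell. It also equals $(\det M)^{-1/2}$ for $M=G/(\pi\sigma^2)$.

We fix the eigenvalues of $G$ and choose its eigenvectors at random. In a fixed dimension, rotation averages of this kind equidistribute in the space of lattices as the distortion grows [10]. Here the dimension grows and the distortion must stay small, so we use an exact formula.

Throughout, $U$ is a Haar-distributed orthogonal $n\times n$ matrix, and $u$ is uniform on the unit sphere of $R^n$. The notation $E[Y;\mathcal E]$ means the expectation of $Y$ times the indicator of the event $\mathcal E$.

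*Lemma 2:* Let $M$ be positive definite, $X=u^TMu$, and $X^*=u^TM^{-1}u$. Then

$$E\,\Theta(U^TMU)=E\,\vartheta(X)^n\tag{8}$$

and

$$E\,\vartheta(X)^n=E[\vartheta(X)^n;X\ge1]+(\det M)^{-1/2}E[\vartheta(X^*)^n;X^*>1].\tag{9}$$

*Proof:* The vector $Uk$ has the same law as $|k|u$. Summing $Ee^{-\pi|k|^2X}$ over $k\in\mathbb Z^n$ gives (8).

For a measurable $f\ge0$, consider

$$\int_{R^n}e^{-\pi y^TMy}f\left(\frac{|y|^2}{y^TMy}\right)dy.$$

In polar coordinates, this integral equals $E[X^{-n/2}f(1/X)]$. After the substitution $z=M^{1/2}y$, it equals $(\det M)^{-1/2}Ef(X^*)$. Take $f(x)=\vartheta(x)^n$ for $x>1$, and $f(x)=0$ otherwise. By (4), the first expression is then $E[\vartheta(X)^n;X<1]$. This proves (9). ■

The next estimates are standard. Inequality (11) is the one used in the proof of the Johnson–Lindenstrauss lemma in [11]. Put $\rho(t)=t-1-\ln t$.

*Lemma 3:* Let $1\le m\le n$, and let $B$ be the sum of the squares of $m$ specified coordinates of $u$. For $\lambda\ge0$ and $0<t\le1$,

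$$Ee^{-\lambda B}\le(1+2\lambda/n)^{-m/2},\tag{10}$$

$$P(B\le tm/n)\le e^{-m\rho(t)/2}\le(et)^{m/2}.\tag{11}$$

*Proof:* Let $R^2$ be a $\chi^2_n$ variable independent of $u$. Then $R^2B$ is a $\chi^2_m$ variable. Jensen's inequality in $R^2$ gives

$$Ee^{-\lambda B}\le Ee^{-\lambda R^2B/n}=(1+2\lambda/n)^{-m/2}.$$

Markov's inequality with $1+2\lambda/n=1/t$ gives (11). ■

For $n\ge2$ and $\eta\in(0,1)$, set $m=\lfloor n/2\rfloor$ and

$$b_0(n,\eta)=\max\left\{\frac{22n}{m},\ \frac{n}{4\pi}\left[\left(\frac{20n}{\eta}\right)^{4/m}-1\right]\right\}.\tag{12}$$

*Lemma 4:* Let $B$ be as in Lemma 3, with $m=\lfloor n/2\rfloor$. If a random variable $X$ satisfies $X\ge b_0(n,\eta)B$, then

$$E[\vartheta(X)^n;X\ge1]\le1+\eta/4.$$

*Proof:* Write $b_0=b_0(n,\eta)$ and $\mu=b_0m/n$. By (12) and $e^z-1\ge z$, we have $\mu\ge22$ and $\pi\mu\ge\ln(20n)$.

Define $F(x)=e^{-m\rho(x/\mu)/2}$ for $0<x\le\mu$, and $F(x)=1$ for $x\ge\mu$. By (11), $P(X\le x)\le F(x)$. The function $F$ increases continuously from 0 to 1 on $(0,\mu]$. Hence $P(F(X)\le s)\le s$ for $0<s<1$, and

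$$E\,F(X)^{-1/2}\le\int_0^1s^{-1/2}ds=2.\tag{13}$$

We claim that

$$4ne^{-\pi x}\le1-\tfrac12\ln F(x)\qquad(x\ge1).\tag{14}$$

For $x\ge\mu-1/2$, the left side is at most $e^{\pi/2}/5<1$. For $1\le x\le\mu-1/2$, since $m\ge n/3$, it suffices to show that $\rho(x/\mu)\ge48e^{-\pi x}$. There are three ranges.

- If $1\le x\le2$, then $\rho(x/\mu)\ge\ln22-1-\ln x\ge3.09-x$. This linear function exceeds the convex function $48e^{-\pi x}$ at both endpoints, because $48e^{-\pi}<2.08$ and $48e^{-2\pi}<0.09$.
- If $2\le x\le\mu/2$, then $\rho(x/\mu)\ge\rho(1/2)>0.19>48e^{-2\pi}$.
- If $\mu/2\le x\le\mu-1/2$, then $\rho(x/\mu)\ge\frac12(1-x/\mu)^2\ge1/(8\mu^2)$. This exceeds $48e^{-\pi\mu/2}$ for $\mu\ge22$.

This proves (14). Together with (13), it gives

$$E[\exp(4ne^{-\pi X});X\ge1]\le2e.$$

By (10) and (12), we also have

$$Ee^{-2\pi X}\le(1+4\pi b_0/n)^{-m/2}\le\left(\frac{\eta}{20n}\right)^2.$$

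Using (5), then $e^z\le1+ze^z$, and then the Cauchy–Schwarz inequality, we obtain

$$E[\vartheta(X)^n;X\ge1]\le1+2n\,E\big[e^{-\pi X}\exp(2ne^{-\pi X});X\ge1\big]\le1+\frac{\sqrt{2e}}{10}\,\eta.$$

Finally, $\sqrt{2e}/10<1/4$. ■

We can now state the main result.

**Theorem 1:** *Let $n\ge2$ and $0<v<q<1$, and put $b=v^{-2/n}b_0(n,q-v)$. Let $\Lambda$ be the diagonal matrix with $\lfloor n/2\rfloor$ entries $b$, with $\lfloor n/2\rfloor$ entries $1/b$, and with one entry $1$ if $n$ is odd. Set*

$$G=U^T\Lambda U,\qquad\sigma=\frac{v^{1/n}}{\sqrt\pi}.\tag{15}$$

*Then $(G,\sigma)$ is $q$-admissible with probability at least $(q-v)/(2q)$. For fixed $q$ and $v$, as $n\to\infty$,*

$$\sqrt{\mathrm{cond}\,G}=b=\frac2\pi\ln\frac{20n}{q-v}+o(1).\tag{16}$$

*Proof:* Clearly $\det G=1$. Put $s=v^{-2/n}>1$, $\eta=q-v$, and $b_0=b_0(n,\eta)$. Then $G/(\pi\sigma^2)=U^T(s\Lambda)U$ and $\det(s\Lambda)^{-1/2}=v$.

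Let $B$ and $B'$ be the sums of $u_p^2$ over the positions where $\Lambda$ has the entries $b$ and $1/b$, respectively. In Lemma 2 with $M=s\Lambda$, we have

$$X\ge sbB\ge b_0B,\qquad X^*\ge s^{-1}bB'=b_0B'.$$

Lemma 4 applies to both terms of (9), so

$$E\,\Theta\big(G/(\pi\sigma^2)\big)\le(1+v)\left(1+\frac\eta4\right)\le1+\frac{q+v}{2}.$$

By Markov's inequality applied to $\Theta-1\ge0$, condition (6) fails with probability at most $(q+v)/(2q)$. Lemma 1 gives the first assertion.

For fixed $\eta$, the second entry of the maximum in (12) is $(2/\pi)\ln(20n/\eta)+O(\ln^2n/n)$, while the first is bounded. Since $s=1+O(1/n)$, we obtain (16). ■

*Remark 1:* The choice $v=q/2$ gives success probability at least $1/4$. The mass can also be any fixed number below $q$, which is the value supplied by Siegel's theorem with no bound on the condition number. Only the constant term in (16) changes.

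### B. New Training Algorithm

Given $n\ge2$, $q\in(0,1)$, the nodes, and the data, proceed as follows.

1. Set $v=q/2$, and compute $\Lambda$ and $\sigma$ as in Theorem 1.
2. Draw $U$, set $G=U^T\Lambda U$, and compute the sums $q_j$ on the given nodes with all widths equal to $\sigma$. Repeat until all $q_j<q$.
3. Choose any widths $\sigma_j\le\sigma$, and iterate $W\leftarrow\Psi W+Z$ from $W=0$.

The matrix tested in step 2 is symmetric, and decreasing a width can only decrease its entries. Hence $\|\Psi\|_\infty<q$ in step 3. After $T$ iterations, the error of the weights in the maximum norm is at most $q^T\|Z\|_\infty/(1-q)$. This guarantee holds for every accepted draw.

### C. Algorithm Complexity

By Theorem 1, step 2 is executed at most four times on average. Drawing $U$ by orthogonalizing a Gaussian matrix takes $O(n^3)$ operations. Computing the points $\Lambda^{1/2}Ui$ takes $O(n^2N)$, and forming $\Phi$ takes $O(nN^2)$. The expected total cost is

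$$O\big(n^3+n^2N+(n+T)N^2\big).$$

For $N\ge n$, this is the complexity $O((n+T)N^2)$ of QHDH, with the same bound on $T$.

### D. Discussion on the Algorithm

The mass limits how far the network can move away from its constant term. For a $q$-admissible pair, Lemma 1 gives $\|W\|_1\le\|Z\|_1/(1-q)$, and therefore

$$\int_{R^n}|\varphi-w_0|\,dx\le\frac{v}{1-q}\,h_1\cdots h_n\sum_{i\in J}|y^i-w_0|.$$

For fixed $q$, the mass of $\sigma_0$ is $((\pi+o(1))/\ln n)^{n/2}$, which decays faster than exponentially. The mass in Theorem 1 is constant. This removes one obstruction to good generalization, although it is not a bound on the error between the nodes.

Table I evaluates the width formulas. At $n=100$, the mass rises from about $10^{-17}$ under (1) to $0.45$, with $b<45$.

TABLE I. ADMISSIBLE WIDTHS FOR $q=0.9$ (ROUNDED)

| $n$ | Bound (1) | Exact threshold for $G=I$ | Theorem 1, $v=q/2$ |
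|---|---|---|---|
| 3 | 0.56 | 0.69 | 0.43 |
| 10 | 0.47 | 0.54 | 0.52 |
| 100 | 0.38 | 0.42 | 0.56 |
| 1000 | 0.33 | 0.35 | 0.56 |

## IV. Optimality Study

### A. Comparison with Arbitrary Norms

We first show that neither the width nor the condition number in Theorem 1 can be substantially improved. The width bound is the classical consequence of Poisson summation.

**Theorem 2:** *Let $(G,\sigma)$ be $q$-admissible, with mass $v$ and $\kappa=\mathrm{cond}\,G$. Then $\sigma<(1+q)^{1/n}/\sqrt\pi$. If $v\ge1/n$, then also*

$$\sqrt\kappa+\frac1{\sqrt\kappa}\ge\frac2\pi\sqrt{\ln(2n/q)\,\ln(nv)}.\tag{17}$$

*Consequently, for fixed $0<v<q<1$, the infimum of $\sqrt{\mathrm{cond}\,G}$ over the $q$-admissible pairs of mass $v$ is $(2/\pi)\ln n+O(1)$.*

*Proof:* Let $M=G/(\pi\sigma^2)$. By (4) and (6),

$$1+q\ge\Theta(M)=v\,\Theta(M^{-1})>v.\tag{18}$$

This gives the width bound.

For a signed permutation matrix $\Pi$, we have $\Theta(\Pi^TM\Pi)=\Theta(M)$. The average of $\Pi^TM\Pi$ over all such $\Pi$ is $xI$, where $x=\mathrm{tr}(M)/n$. Since $\Theta$ is convex,

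$$\Theta(M)\ge\Theta(xI)\ge1+2ne^{-\pi x}.$$

It follows that

$$\frac{\mathrm{tr}\,M}{n}\ge\frac1\pi\ln\frac{2n}{q}.\tag{19}$$

Apply the same argument to $M^{-1}$, with $y=\mathrm{tr}(M^{-1})/n$. By (18), $2ne^{-\pi y}<2/v$, so $\pi y\ge\ln(nv)$.

If the eigenvalues $\lambda_p$ of $M$ lie in $[a,\kappa a]$, then $\lambda_p+\kappa a^2/\lambda_p\le(1+\kappa)a$. Averaging over $p$ and applying the arithmetic–geometric mean inequality gives Kantorovich's inequality

$$2\sqrt{xy}\le\sqrt\kappa+1/\sqrt\kappa.$$

This proves (17). The last assertion follows from (17) and Theorem 1. ■

### B. Comparison for a Prescribed Condition Number

We next find the best width for every $\kappa$. Put $\ell=(\ln n)/\pi$, and for $\kappa\ge1$ define

$$a_\delta=\frac{\ell}{1+\delta(\kappa-1)},\qquad D_n(\kappa)=\min_{0\le\delta\le1}\max\left\{a_\delta\kappa^\delta,\ \vartheta(1/a_\delta)^2\right\}.\tag{20}$$

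Note that $D_n(\kappa)\ge1$.

Let $L(\kappa)=(\kappa-1)/\ln\kappa$, with $L(1)=1$. Differentiation shows that $(1+\delta(\kappa-1))\kappa^{-\delta}$ is largest when $1+\delta(\kappa-1)=L(\kappa)$. The maximum is Specht's ratio [12]

$$S(\kappa)=L(\kappa)\,e^{1/L(\kappa)-1}.$$

Put $r=L(\kappa)/\ell$. Using the maximizing $\delta$ for the upper bound on $D_n(\kappa)$, we get

$$\frac{\ell}{S(\kappa)}\le D_n(\kappa)\le\max\left\{\frac{\ell}{S(\kappa)},\ \vartheta(r)^2\right\},\qquad\frac1r\le\frac{\ell}{S(\kappa)}\le\frac er.\tag{21}$$

**Theorem 3:** *Fix $q\in(0,1)$. As $n\to\infty$, uniformly in $1\le\kappa<\infty$,*

$$\sigma_*(n,q,\kappa)^2=\frac{1+o(1)}{\pi D_n(\kappa)}.$$

*Proof:*

*1) Upper bound.* Let $(G,\sigma)$ be $q$-admissible with $\mathrm{cond}\,G\le\kappa$. Let $a'$ be the least eigenvalue of $M=G/(\pi\sigma^2)$. Write the eigenvalues as $\lambda_p=a'(1+\delta_p(\kappa-1))$ with $\delta_p\in[0,1]$, and let $\delta$ be the mean of the $\delta_p$.

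By (19), $\mathrm{tr}(M)/n\ge\ell$, so $a'\ge a_\delta$. Since $\lambda_p\ge a'\kappa^{\delta_p}$,

$$\frac1{\pi\sigma^2}=(\det M)^{1/n}\ge a_\delta\kappa^\delta.$$

All eigenvalues of $M^{-1}$ are at most $1/a_\delta$, so (18) gives

$$1+q\ge(\pi\sigma^2)^{n/2}\vartheta(1/a_\delta)^n.$$

These two inequalities imply $\pi\sigma^2D_n(\kappa)\le(1+q)^{2/n}$.

*2) Reduction for the lower bound.* Put $\kappa_1=\ell\ln^2\ell$. At $\kappa=\kappa_1$ we have $r\to\infty$, so $D_n(\kappa_1)\to1$ by (21). Since $\sigma_*$ is nondecreasing in $\kappa$ and $D_n\ge1$, the lower bound at $\kappa_1$ implies it for all $\kappa\ge\kappa_1$.

We may thus assume $1\le\kappa\le\kappa_1$. Fix $\varepsilon\in(0,1)$. All estimates below are for large $n$ and are uniform in this range of $\kappa$.

*3) Choice of the eigenvalues.* Let $\delta$ attain the minimum in (20), and write $a=a_\delta$. Then $a\ge\ell/\kappa\ge(\ln\ell)^{-2}$. Comparison with an integral gives $\vartheta(a)\le1+a^{-1/2}\le1+\ln\ell$. With $\gamma=2\ln\ln\ell/\ln\ell$, it follows that

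$$\ln\kappa\le(1+\gamma)\ln\ell,\qquad\gamma\ln\vartheta(a)\to0.\tag{22}$$

Set

$$\delta_1=\max\left\{\delta,\ \frac{2\ln\vartheta(a)}{\ln\ell}\right\}+\frac{\varepsilon}{\ln\ell},\qquad m=\min\{n,\lceil n\delta_1\rceil\}.$$

Then $\delta\le m/n\le\delta_1+1/n$. Let

$$M=(1+\varepsilon)\,a\,\mathrm{diag}(\kappa I_m,I_{n-m}),$$

which has condition number at most $\kappa$. By (22) and the identity $a\vartheta(a)^2=\vartheta(1/a)^2$,

$$\begin{aligned}(\det M)^{1/n}&\le(1+\varepsilon)\,a\max\left\{\kappa^\delta,\vartheta(a)^{2(1+\gamma)}\right\}e^{\varepsilon(1+\gamma)}\kappa^{1/n}\\&\le e^{2\varepsilon+o(1)}D_n(\kappa).\end{aligned}\tag{23}$$

*4) Average over rotations.* Let $B=u_1^2+\dots+u_m^2$ and $\tau=nB/m$. Since $a(1+(\kappa-1)m/n)\ge\ell$, the variable

$$X=u^TMu=(1+\varepsilon)a(1+(\kappa-1)B)$$

satisfies

$$X\ge a,\qquad X\ge(1+\varepsilon)\,\ell\min\{1,\tau\}.$$

Put $t_0=(1+\varepsilon/2)/(1+\varepsilon)$ and $t_1=(\ln\ell)/\ell$. We split $E\,\vartheta(X)^n$ according to the value of $\tau$.

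On the event $\tau\ge t_0$, we have $X\ge(1+\varepsilon/2)\ell$. By (5), its contribution is at most $\exp(2n^{-\varepsilon/2})=1+o(1)$. If $m=n$, then $\tau=1$ and there is no other contribution. For the other two events, we may therefore assume $m<n$, so that $m\ge n\delta_1$.

On the event $t_1\le\tau<t_0$, we have $X\ge\ln\ell$. By (5) and (11), its contribution is at most

$$\exp\left(\frac{2n}{\ell^{\pi}}-\frac{n\varepsilon\rho(t_0)}{2\ln\ell}\right)=o(1).$$

On the event $\tau<t_1$, we use $X\ge a$. We have $\ln(1/(et_1))\ge(1-\gamma)\ln\ell$ and $(m/2)\ln\ell\ge n(\ln\vartheta(a)+\varepsilon/2)$. By (11) and (22), the contribution is at most

$$\vartheta(a)^n(et_1)^{m/2}\le\exp\left(n\left[\gamma\ln\vartheta(a)-(1-\gamma)\frac\varepsilon2\right]\right)=o(1).$$

By (8), $E\,\Theta(U^TMU)\le1+o(1)$. For large $n$, some $U$ therefore satisfies $\Theta(U^TMU)\le1+q$. Take

$$G=(\det M)^{-1/n}\,U^TMU,\qquad\pi\sigma^2=(\det M)^{-1/n}.$$

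This pair is $q$-admissible by Lemma 1, and (23) gives $\pi\sigma^2D_n(\kappa)\ge e^{-2\varepsilon-o(1)}$. Since $\varepsilon$ is arbitrary, the proof is complete. ■

*Corollary 1:* Fix $q\in(0,1)$, let $\kappa_n\ge1$, and put $c_n=\kappa_n/(\ln n\,\ln\ln n)$. As $n\to\infty$, the following hold.

1. If $c_n\to0$, then $\sigma_*(n,q,\kappa_n)^2\sim S(\kappa_n)/\ln n$.
2. $\liminf\sigma_*(n,q,\kappa_n)>0$ if and only if $\liminf c_n>0$.
3. $\sigma_*(n,q,\kappa_n)\to1/\sqrt\pi$ if and only if $c_n\to\infty$.

*Proof:* The function $L$ is increasing, and $L(c\ell\ln\ell)/\ell\to c$ for every fixed $c>0$. Each of the three conditions on $c_n$ is therefore equivalent to the same condition on $r=L(\kappa_n)/\ell$.

If $r\to0$, then $\vartheta(r)^2=\vartheta(1/r)^2/r\le(1+o(1))\,\ell/S(\kappa_n)$. Hence (21) gives assertion 1. It also shows that $D_n(\kappa_n)$ is bounded exactly when $r$ stays away from zero, and that $D_n(\kappa_n)\to1$ when $r\to\infty$.

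It remains to exclude $D_n(\kappa_n)\to1$ along a subsequence on which $r\le R$. For a minimizing $\delta$, put $z=\delta\ln\kappa_n$. For large $n$, we have $1/a_\delta=1/\ell+zr\le1+zR$. If $D_n(\kappa_n)\le2$, then $e^z\le2(1+zR)$, so $z$ and $1/a_\delta$ are bounded in terms of $R$. Thus $D_n(\kappa_n)\ge\vartheta(1/a_\delta)^2$ stays away from 1. ■

### C. Comparison with the Diagonal Norm

Equation (7) limits diagonal dominance for $G=I$, but it leaves open whether another solver could handle all node-dependent widths up to a much larger bound. The next theorem excludes this.

**Theorem 4:** *Let $n\ge3$ and $G=I$. Suppose that $J$ contains a translate of $\{0,1\}^n$, as does every full grid with at least two nodes in each direction. If*

$$e^{-1/\sigma^2}\ge\tanh\frac{\ln6}{\lfloor n/3\rfloor},\tag{24}$$

*then there are widths $\sigma_j\in(0,\sigma]$ for which $\Phi$ is singular.*

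*Proof:* Put $d=\lfloor n/3\rfloor$ and $t_*=e^{-1/\sigma^2}$. For $c\in R^J$ and $j\in J$, define the polynomial

$$f_j(t)=\sum_{i\in J}c_i\,t^{|i-j|^2},$$

so that $f_j(0)=c_j$. It suffices to find $c\ne0$ such that every $f_j$ has a root $t_j\in(0,t_*]$. Indeed, the widths $\sigma_j=(-\ln t_j)^{-1/2}$ then give $c^T\Phi=0$.

After a translation, $J$ contains $Q=\{0,1\}^{3d}\times\{0\}^{n-3d}$. For $i\in Q$, put

$$\chi_i=(-1)^{i_1+\dots+i_d},\qquad\omega_i=(-1)^{i_{d+1}+\dots+i_{3d}},$$

$$c_i=1+30\chi_i+180\omega_i-216\chi_i\omega_i.$$

For the moment, let $c_i=0$ outside $Q$. Summing one coordinate at a time gives, for $j\in Q$,

$$f_j(t)=(1+t)^{3d}p_j(y),\qquad y=6\left(\frac{1-t}{1+t}\right)^d,$$

where

$$p_j(y)=1+5\chi_jy+5\omega_jy^2-\chi_j\omega_jy^3.$$

By (24), $y$ covers $[1/6,6]$ as $t$ runs over $[0,t_*]$. Each of the four possible polynomials takes both signs there:

| $(\chi_j,\omega_j)$ | Positive value | Negative value |
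|---|---|---|
| $(1,1)$ | $p_j(1)=10$ | $p_j(6)=-5$ |
| $(1,-1)$ | $p_j(1)=2$ | $p_j(2)=-1$ |
| $(-1,1)$ | $p_j(1)=2$ | $p_j(1/2)=-1/8$ |
| $(-1,-1)$ | $p_j(1/6)=5/216$ | $p_j(1)=-10$ |

Hence every $f_j$ with $j\in Q$ takes both signs on $[0,t_*]$. This property survives small perturbations of $c$.

Each $f_j(t_*)$, $j\in J$, is a nonzero linear function of $(c_i)_{i\in Q}$. We can thus perturb these coordinates slightly so that $f_j(t_*)\ne0$ for all $j\in J$. Next, for all $j\notin Q$, replace $c_j=0$ by a number whose sign is opposite to that of $f_j(t_*)$. Choose these numbers small enough to preserve all the strict signs obtained so far.

Now $f_j(0)f_j(t_*)<0$ for $j\notin Q$. Every $f_j$ therefore takes both signs on $[0,t_*]$ and has a root in $(0,t_*)$. ■

*Remark 2:* Equality in (24) corresponds to $\sigma^{-2}=\ln n-\ln(3\ln6)+o(1)$. Together with (7), this locates the threshold for nonsingularity under all node-dependent widths at $\sigma^{-2}=\ln n+O(1)$ when $G=I$. For large $n$, the range of widths in Theorem 1 thus contains choices for which the original network cannot interpolate arbitrary data.

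## V. Conclusion

For fixed $q$ and large $n$, a rotated Mahalanobis norm raises the admissible width of [1] from order $1/\sqrt{\ln n}$ to $(1-O(1/n))/\sqrt\pi$. The contraction constant is unchanged, and so is the order of the expected training cost when $N\ge n$. In grid coordinates, the ellipsoids of the new norm have axis ratio $(2/\pi)\ln n+O(1)$, which is the least possible at constant mass. Theorem 3 gives the best width for every other level of elongation.

Two questions are left open here. The first is whether such norms can be constructed deterministically in time polynomial in $n$. The second is whether the threshold of Theorem 3 is also the asymptotic threshold for nonsingularity for every $\kappa$, as Theorem 4 shows for $\kappa=1$.
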